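# Convex sets as shadows of low-rank symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bound for multiplicative weights over a symmetric cone depends on the rank of the cone and not on its dimension. We ask which convex sets can be modeled when only the rank is counted. In fixed dimension, every convex body of pinched curvature lies within $\epsilon$ of a projected section of a symmetric cone of rank $O(\ln(1/\epsilon))$. This is optimal over all symmetric cones up to a factor $O(\ln\ln(1/\epsilon))$. In the plane, polylogarithmic rank suffices for every convex body. We also exhibit $2^{2^{n-1}}$ polytopes in $\mathbb R^n$ with exact models of rank $\Theta(n)$. All constructions use a few second-order cones of large dimension, whereas semidefinite cones need exponentially larger rank in the worst case.

## 1 Introduction

To apply a conic method to a decision problem, one must first express the decision set in terms of a cone. Which expressions are economical depends on what the method charges for.

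Canyakmaz, Lin, Piliouras and Varvitsiotis [7] extended multiplicative weights to the trace-one slice of any symmetric cone $\mathcal K$. For losses with eigenvalues in $[-1,1]$, their algorithm has regret at most $2\sqrt{T\ln r}$, where $r$ is the rank of $\mathcal K$. Their entropy is strongly convex in the trace norm [3], so Follow-the-Regularized-Leader has regret of the same order on every affine section of the slice. The rank is also the optimal barrier parameter of $\mathcal K$ [12].

For orthants and semidefinite cones, rank and dimension are polynomially related. The cases that are new in [7] behave differently: a direct sum of $k$ second-order cones has rank $2k$, however large its dimension.

Projected sections of cones are studied in the theory of extended formulations [21, 11]. A convex body in $\mathbb R^d$ can be $\epsilon$-approximated using $O(\epsilon^{-(d-1)/2})$ linear inequalities [8]. Projections give polynomial savings for polygons [20] and random polytopes [15], and exponential savings for the ball [4]. Counting arguments rule out exponential savings for general sets, over orthants [17], semidefinite cones [5, 2] and other cones [6]. These arguments charge for the dimension of the cone. The results of [10, 18, 1] allow second-order cones of any dimension, but concern whether a representation or factorization exists at all.

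**This work: Modeling when only the rank is counted.** We ask how much can be modeled at small rank if dimension is free.

> **Models.** A *model* of $C\subseteq\mathbb R^d$ over a symmetric cone $\mathcal K$ is a representation $C=\pi(\mathcal K\cap\mathcal L)$, where $\pi$ is linear and $\mathcal L$ is an affine subspace of $\{\operatorname{tr}=1\}$.
>
> $\operatorname{rk}(C)$ is the least rank of a cone over which $C$ has a model.
>
> $\operatorname{rk}_\epsilon(C)$ is the least $\operatorname{rk}(C')$ over sets $C'$ within Hausdorff distance $\epsilon$ of $C$.

We find that exponential savings are available for large classes of sets with no symmetry or algebraic structure. We also give a counting argument that survives unbounded dimension and nearly matches our main construction. The results concern expressive power: our cones have large dimension, and we claim no gain in running time.

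**Paper organization.** Section 2 collects background and Section 3 states the results. Sections 4 and 5 construct models of round and planar bodies. Section 6 proves the lower bound, and Section 7 treats 0/1 polytopes.

## 2 Preliminaries

**Symmetric cones.** We use the following facts from [9]. A symmetric cone $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra with identity $e$, and is self-dual for $\langle a,b\rangle=\operatorname{tr}(a\circ b)$. Its faces are cones of squares of subalgebras, and rank increases strictly along chains of faces. For each $z\in\operatorname{int}\mathcal K$, some self-adjoint linear automorphism of $\mathcal K$ sends $e$ to $z$.

Every symmetric cone is a direct sum of *matrix cones* and second-order cones. The matrix cones are the positive semidefinite cones over the reals, complex numbers and quaternions, and the $3\times3$ cone over the octonions. A matrix cone of rank $r$ has dimension at most $3r^2$. The second-order cone
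$$\mathrm{SOC}_n=\{(w,t)\in\mathbb R^n\times\mathbb R:\|w\|\le t\}$$
has rank two, and its trace inner product is twice the Euclidean one. A cone has *type $(r,k)$* if it has rank at most $r$ and is a direct sum of matrix cones and at most $k$ second-order cones.

**Models and factorizations.** A matrix $S$ *factors over* $\mathcal K$ if $S(x,y)=\langle a(x),b(y)\rangle$ with all $a(x),b(y)\in\mathcal K$. The next lemma is a form of the factorization theorem of [21, 11]. Appendix A gives a proof in our normalization.

**Lemma 2.1.** *Let $X\subset\mathbb R^d$ be finite, let $(f_y)_{y\in Y}$ be finitely many affine functions, and put $S(x,y)=f_y(x)$ and $P=\{x:f_y(x)\ge0\ \forall y\}$.*

1. *If some $C$ with $X\subseteq C\subseteq P$ has a model over $\mathcal K$, then $S$ factors over $\mathcal K$.*
2. *If $P$ is bounded and $S$ factors over $\mathcal K$, then some $C$ with $\operatorname{conv}X\subseteq C\subseteq P$ has a model over $\mathcal K\oplus\mathbb R_+$.*

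**The factorization norm.** For a real matrix $E$, let $\gamma_2(E)$ be the least $h$ such that $E(x,y)=u(x)^\top v(y)$ with $\|u(x)\|\le1$ and $\|v(y)\|\le h$. This is a norm, and it does not increase on passing to submatrices. For a block-diagonal matrix it is the maximum over the blocks, since the blocks can use orthogonal subspaces. If $E$ has matrix rank at most $q$, John's theorem gives (see [16])
$$\gamma_2(E)\le\sqrt q\,\max|E(x,y)|.\tag{1}$$

**An explicit example: Lorentz matrices.** Call a matrix *Lorentz* if it factors over a single $\mathrm{SOC}_n$, for some $n$. A sum of $k$ Lorentz matrices factors over a cone of rank $2k$.

**Lemma 2.2.** *If $E$ is supported on $X'\times Y'$ and $\gamma_2(E)\le h$, then $h\mathbf 1_{X'\times Y'}+E$ is Lorentz.*

*Proof.* Take $a(x)=(u(x),1)$ on $X'$ and $b(y)=\frac12(v(y),h)$ on $Y'$, and zero elsewhere. ∎

Thus one second-order cone supplies a constant rectangle together with any number of independent corrections, provided these occupy disjoint rows and columns.

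## 3 Models of small rank

A convex body $C$ is *$\kappa$-round* if every $x\in\partial C$ has a unit vector $\nu(x)$ with
$$B\big(x-\nu(x)/\kappa,\ 1/\kappa\big)\subseteq C\subseteq B\big(x-\kappa\nu(x),\ \kappa\big),$$
where $B(z,\rho)$ is the closed ball of center $z$ and radius $\rho$. By Blaschke's rolling theorem, a $C^2$ body with principal radii of curvature in $[1/\kappa,\kappa]$ is $\kappa$-round [19].

**Main theorem.** *Let $0<\epsilon\le1/2$.*

- *(i) Every $\kappa$-round body $C\subset\mathbb R^d$ has $\operatorname{rk}_\epsilon(C)=O_{d,\kappa}(\ln(1/\epsilon))$.*
- *(ii) Every convex body $C$ in the unit disc has $\operatorname{rk}_\epsilon(C)=O(\ln^4(1/\epsilon))$. Every convex polygon $P$ with vertices in $\{0,\dots,g\}^2$, $g\ge2$, has $\operatorname{rk}(P)=O(\ln^4g)$.*
- *(iii) For fixed $d\ge2$ and $\kappa>1$, the maximum of $\operatorname{rk}_\epsilon$ over $\kappa$-round bodies in $\mathbb R^d$ is at least*
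$$\Big(\frac{d-1}2-o(1)\Big)\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\qquad(\epsilon\to0).$$
- *(iv) For $n\ge3$ and every set $\Sigma$ of even-weight vertices of the cube, $P_\Sigma=\operatorname{conv}(\{0,1\}^n\setminus\Sigma)$ satisfies $n+1\le\operatorname{rk}(P_\Sigma)\le4n+1$.*

The four parts follow from Theorems 4.1, 5.1, 6.1 and 7.1. To our knowledge, the previous upper bounds for these classes were polynomial in $1/\epsilon$ or $g$, and exponential in $n$. The lower bound on rank that comes from chains of faces (see [18]) never exceeds $d+1$.

## 4 Round bodies have logarithmic rank

**Theorem 4.1.** *Every $\kappa$-round body in $\mathbb R^d$ is within Hausdorff distance $\epsilon$ of a set with a model over one ray and $O_{d,\kappa}(\ln(1/\epsilon))$ second-order cones.*

We first describe the idea. We cut the slack matrix into blocks on which it is almost constant, and merge distant blocks of the same scale into one rectangle. Merging creates unwanted entries, but only where the slack is much larger, and there Lemma 2.2 cancels them exactly.

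Grouping distant patches by a coloring is an idea of Kwan, Sauermann and Zhao [15], who build on Shitov [20]. The new point is that all corrections of one color fit in one cone, so the grouping can be done at every scale simultaneously.

The following lemma isolates the construction. Write $h_j=2^{-j}$.

**Lemma 4.2.** *Let $S$ be a finite matrix on $X\times Y$, of matrix rank less than $q$, with entries in $\{0\}\cup[2h_J,1)$. Put $\theta=1/(10\sqrt q)$ and let $\Delta,p\ge1$. Let $\mathcal X_j,\mathcal Y_j$ be partitions of $X,Y$ for $0\le j\le J$. For $j\ge1$, a* level-$j$ cell *is a part of the common refinement of $\mathcal X_j$ and $\mathcal X_{j-1}$, or of $\mathcal Y_j$ and $\mathcal Y_{j-1}$. Assume:*

- *(A) On each $A\times B$ with $A\in\mathcal X_j$ and $B\in\mathcal Y_j$, we have $\max S+h_j\le(1+\theta)(\min S+h_j)$.*
- *(B) For each $L\ge1$, each level-$j$ cell forms a rectangle with $\min S\le Lh_j$ with at most $\Delta L^p$ level-$j$ cells of the other side.*

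*Then $S$ is a sum of $O_{p,q}(J\Delta^{p+2})$ Lorentz matrices.*

*Proof.* There are four steps.

**S1: Blocks.** Let $U_j$ be the union of the rectangles in (A) on which $\min S\ge h_j$. Outside $U_j$, (A) gives $S<(1+2\theta)h_j\le1.2h_j$. Hence
$$\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_J=\operatorname{supp}S.$$
The set $U_j\setminus U_{j-1}$ is a disjoint union of products of level-$j$ cells, which we call the *level-$j$ blocks*. On such a block $Q$ we have $h_j\le S<2.4h_j$.

Let the *weight* $w_Q$ be $\min_QS$ rounded up to a multiple of $\theta h_j$. Then $h_j\le w_Q\le3h_j$, and (A) gives $|S-w_Q|\le4\theta h_j$ on $Q$. By (1),
$$\gamma_2\big((S-w_Q)|_Q\big)\le h_j/2.\tag{2}$$
By (B), each row and each column meets at most $\Delta_0=3^p\Delta$ blocks of any one level.

**S2: Colors.** Put $L_0=36\Delta_0$. Two level-$j$ blocks $A\times B$ and $A'\times B'$ *conflict* if $\min S\le L_0h_j$ on $A\times B'$ or on $A'\times B$. Each block conflicts with at most $2\Delta L_0^p\Delta_0$ others.

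Color the blocks greedily so that blocks of one color have the same level and weight and do not conflict. There are at most $3/\theta$ weights per level, so $O_{p,q}(J\Delta^{p+2})$ colors suffice. Blocks of one level that share a cell conflict. Hence blocks of one color have disjoint rows and disjoint columns.

For a color $c$, let $w_c$ be its weight, and let $X_c$ and $Y_c$ be the sets of rows and columns of its blocks. Define
$$R=\sum_cw_c\mathbf 1_{X_c\times Y_c}=\sum_{j=1}^JR_j,$$
where $R_j$ collects the colors of level $j$. Each row lies in at most $\Delta_0$ of the sets $X_c$ of level $j$, and likewise for columns. Factoring $R_j$ through the vectors $(\mathbf 1_{X_c}(x))_c$ and $(w_c\mathbf 1_{Y_c}(y))_c$ therefore gives $\gamma_2(R_j)\le3\Delta_0h_j$.

**S3: Unwanted entries.** Suppose $c$ has level $j$ and $(x,y)\in X_c\times Y_c$ lies in no block of color $c$. Then $S(x,y)>L_0h_j$, because there are no conflicts within a color. In particular, $R$ vanishes outside $\operatorname{supp}S$.

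Now let $Q$ be a block of level $i$. Any color other than that of $Q$ whose rectangle meets $Q$ has a level $j$ with $h_j<3h_i/L_0$. Thus
$$\gamma_2\big((R-w_Q)|_Q\big)\le\sum_{j:\,h_j<3h_i/L_0}3\Delta_0h_j\le\frac{18\Delta_0h_i}{L_0}=\frac{h_i}2 .$$
Together with (2), this gives $\gamma_2((S-R)|_Q)\le h_i\le w_Q$.

**S4: Correction.** Let $E_c$ equal $S-R$ on the blocks of color $c$ and zero elsewhere. It is block diagonal, so $\gamma_2(E_c)\le w_c$. Since the blocks partition $\operatorname{supp}S$,
$$S=\sum_c\big(w_c\mathbf 1_{X_c\times Y_c}+E_c\big).$$
Every summand is Lorentz by Lemma 2.2. ∎

**Proof of Theorem 4.1.** We may assume $d\ge2$. For $x,y\in\partial C$ put $S_0(x,y)=(y-x)^\top\nu(y)$. The point $x$ lies in the outer ball at $y$ and not in the interior of the inner one, so
$$\frac{\|x-y\|^2}{2\kappa}\le S_0(x,y)\le\frac{\kappa\|x-y\|^2}2.\tag{3}$$
The inner ball at $x$ lies in the supporting halfspace at $y$. This says $1-\nu(x)^\top\nu(y)\le\kappa S_0(x,y)$, and so $\nu$ is $\kappa$-Lipschitz. We also have the identities
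$$S_0(x',y)-S_0(x,y)=(x-x')^\top(\nu(y)-\nu(x))+S_0(x',x),$$
$$S_0(x',y')-S_0(x',y)=(y-x')^\top(\nu(y')-\nu(y))+S_0(y,y').$$
For $\|x-x'\|,\|y-y'\|\le s$ they yield
$$|S_0(x',y')-S_0(x,y)|\le2\kappa s(\|x-y\|+s).\tag{4}$$

Let $X=Y$ be any finite subset of $\partial C$, and put $S=(S_0+\epsilon/2)/(4\kappa)$. Its matrix rank is at most $d+1$ and its entries lie in $[\epsilon/(8\kappa),1)$. Take $q=d+2$ and $J=\lceil\log_2(16\kappa/\epsilon)\rceil$. By (3), $\|x-y\|\le3\kappa\sqrt{S(x,y)}$.

Let $\mathcal X_j=\mathcal Y_j$ be the partition into the largest dyadic cubes of diameter at most $\theta\sqrt{h_j}/(2\kappa)$. By (4), on a product of two cubes,
$$\max S-\min S\le\tfrac34\theta\sqrt{h_j\min S}+\tfrac18\theta^2h_j\le\theta(\min S+h_j),$$
which is (A). The partitions are nested, so the level-$j$ cells are the parts of $\mathcal X_j$. Two cubes with $\min S\le Lh_j$ are within distance $3\kappa\sqrt{Lh_j}$. This gives (B) with $p=d/2$ and $\Delta=O_{d,\kappa}(1)$.

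Lemmas 4.2 and 2.1 now give a set $C'$ with a model of the required form and
$$\operatorname{conv}X\subseteq C'\subseteq\{x:(x-y)^\top\nu(y)\le\epsilon/2\ \ \forall y\in Y\},$$
provided the right side is bounded. The bound on the number of cones does not depend on $X$. As $X$ becomes dense, the two sides converge to $C$ and $C+B(0,\epsilon/2)$. So a sufficiently dense $X$ proves the theorem. ∎

## 5 Planar bodies have polylogarithmic rank

In the plane we can allow corners and flat pieces, at the cost of a logarithmic $\Delta$.

**Theorem 5.1.** *Part (ii) of the main theorem holds, with models over one ray and second-order cones.*

By John's theorem, after an affine change of coordinates a planar convex body satisfies $B(0,1)\subseteq C\subseteq B(0,2)$. For $y$ in the polar body $C^\circ$ put $S_0(x,y)=1-x^\top y$, which lies in $[0,3]$ for $x\in C$. Fix $q=4$, so $\theta=1/20$.

For $0<h\le1$, call an arc of $\partial C$ *$h$-short* if, for every $y\in C^\circ$, the function $S_0(\cdot,y)+h$ varies on it by a factor at most $1+\theta/3$.

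**Lemma 5.2.** *For $y_0\in\partial C^\circ$ and $L\ge1$, the cap $\{x\in\partial C:S_0(x,y_0)\le Lh\}$ is a union of $O(L\ln(2/h))$ $h$-short arcs.*

*Proof.* Use orthogonal coordinates with one axis along $y_0$, and split $\partial C$ into four arcs on which both coordinates are monotone. Let $\eta$ be a small constant. Cutting further along the lines $S_0(\cdot,y_0)\in\eta h\mathbb Z$ divides the cap into $O(L/\eta)$ arcs. Since $\|y_0\|\ge1/2$, each lies in a strip of width at most $2\eta h$. It can therefore be mapped monotonically onto its chord while moving points by at most $2\eta h$.

Parametrize such a chord by $t\in[0,1]$. For $y\in C^\circ$, the function $\ell=S_0(\cdot,y)+h$ is affine on it, with $\ell\ge h$ and $|\ell'|\le3$. Positivity at both ends gives $|\ell'|\min(t,1-t)\le\ell(t)$. Hence
$$|(\ln\ell)'(t)|\le\min\Big\{\frac3h,\ \frac1{\min(t,1-t)}\Big\}.$$
The right side does not depend on $y$ and has integral $O(\ln(2/h))$. So the chord splits into $O(\eta^{-1}\ln(2/h))$ pieces on which every $\ln\ell$ varies by at most $\eta$. Returning to the arc changes $\ell$ by at most $2\eta h\le2\eta\ell$. For small enough $\eta$, the resulting subarcs are $h$-short. ∎

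**Proof of Theorem 5.1.** Partition $\partial C$ into the fewest $h_j$-short arcs. This number is finite by Lemma 5.2 with $L=3/h_j$. By minimality, an arc that is a union of $m$ such arcs meets at most $m+2$ parts. A cap of depth $Lh_j$ is an arc or all of $\partial C$, so for $1\le j\le J$ it meets $O(LJ)$ parts at each of the levels $j$ and $j-1$. Counting endpoints, it meets $O(LJ)$ parts of their common refinement.

Partition $\partial C^\circ$ in the same way, with the roles exchanged. This is possible because $2C^\circ$ also lies between $B(0,1)$ and $B(0,2)$.

Restrict these partitions to finite sets $X\subset\partial C$ and $Y\subset\partial C^\circ$, and put $S=(S_0+\epsilon_0)/4$ with $0\le\epsilon_0<1$. Condition (A) holds because $(1+\theta/3)^2\le1+\theta$, and adding a nonnegative constant only reduces ratios.

For (B), fix a level-$j$ cell $B$ and a point $y_0\in B$. By (A), every cell $A$ with $\min_{A\times B}S\le Lh_j$ lies in the cap of depth $12Lh_j$ at $y_0$. The same holds with the sides exchanged, so we may take $p=1$ and $\Delta=O(J)$. Lemma 4.2 gives $O(J^4)$ cones, whenever the nonzero entries of $S$ are at least $2h_J$.

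For a general body, take $\epsilon_0=\epsilon/4$, so that $J=O(\ln(1/\epsilon))$. With $X$ and $Y$ dense enough, Lemma 2.1 gives a set between $(1-\epsilon/2)C$ and $(1+\epsilon/2)C$. In the original coordinates the body has diameter at most two, so the Hausdorff error is at most $\epsilon$.

For a lattice polygon, let $X$ and $Y$ be the vertex sets of $C$ and $C^\circ$, and take $\epsilon_0=0$. Lemma 2.1 then gives an exact model. Here $S_0(x,y)$ is the ratio of the areas of two triangles on the edge corresponding to $y$, with apexes $x$ and $0$. In the original coordinates the first area is zero or at least $1/2$, and the second is at most $g^2/2$. So $J=O(\ln g)$ suffices. ∎

## 6 Logarithmic rank is nearly necessary

**Theorem 6.1.** *Part (iii) of the main theorem holds. If only direct sums of matrix cones are allowed, the lower bound becomes $\epsilon^{-(d-1)/8+o(1)}$.*

The second statement is of the kind obtained by counting in [5, 2], and we include it for comparison. For the first, a model has unboundedly many parameters, so we cannot count models directly. Instead, we eliminate the large variables by a Schur complement. What remains is an analytic function with one variable per second-order cone, and such functions can be counted.

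**Lemma 6.2.** *Let $x_1,\dots,x_N,y_1,\dots,y_N\in\mathbb R^{d+1}$ have norm at most one, with $x_i^\top y_i\le-\delta<0$ for all $i$. Call $\sigma\subseteq[N]$* admissible *if $(x_j^\top y_i)_{j\in\sigma,\,i\notin\sigma}$ factors over a cone of type $(r,k)$. Put*
$$M=10rN/\delta,\qquad m=\lceil16\log_2M\rceil,\qquad D=3r^2+d+1.$$
*Then at most $2^{2D^2m^{2k+1}}$ sets are admissible.*

*Proof.* Write the cone as a sum $\mathcal K_0$ of matrix cones plus second-order cones. Listing the summands by rank and kind shows that there are at most $6^r\le2^{D^2}$ choices for $\mathcal K_0$ and the number of second-order cones. Fix one choice. As the bound increases with $k$, we may assume that this number is exactly $k\le r/2$. The dimensions of the second-order cones may still depend on $\sigma$.

**S1: Rescaling.** We normalize the factorization $x_j^\top y_i=\langle a_j,b_i\rangle$, following the approach of [5, 6]. Let $z=\tau e+\sum_{j\in\sigma}a_j$, with $\tau>0$ so small that $\tau\operatorname{tr}b_i\le1$ for all $i$. Let $\mathcal T$ be a self-adjoint automorphism with $\mathcal Te=z$. Replace $a_j$ by $\mathcal T^{-1}a_j$ and $b_i$ by $\mathcal Tb_i$. Now $0\preceq a_j\preceq e$ and $\operatorname{tr}b_i\le|\sigma|+1\le N$. Hence $\|a_j\|^2\le r$ and $\|b_i\|\le N$.

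**S2: Eliminating the large variables.** Write $a_j=(a_{j0},(w_{jl},t_{jl})_{l\le k})$ with $a_{j0}\in\mathcal K_0$. Put
$$v_j=(x_j,a_{j0},t_{j1},\dots,t_{jk}),\qquad w_j=(w_{j1},\dots,w_{jk}).$$
The vectors $v_j$ have norm at most $M$ and lie in a fixed space of dimension at most $D$. Let $V$ be the span of the pairs $(v_j,w_j)$ for $j\in\sigma$. For $\lambda\in[M^{-6},M^6]^k$, define the quadratic form
$$G^\sigma_\lambda(v)=\min_w\Big\{M^{10}\operatorname{dist}\big((v,w),V\big)^2+\sum_l\lambda_l\|w_l\|^2\Big\}.$$
Its operator norm is at most $M^{10}$. We write $\|G^\sigma\|_\infty$ for the supremum of this norm over $\lambda$.

**S3: Distinct sets give separated functions.** We claim that $\|G^\sigma-G^{\sigma'}\|_\infty>M^{-4}$ when $\sigma\ne\sigma'$. Suppose not. By symmetry we may take $j\in\sigma\setminus\sigma'$. Primes refer to the objects built for $\sigma'$.

Write $b'_j=(b_0,\frac12(u_l,s_l)_{l\le k})$. For $v=(x,a_0,t)$, consider the linear functional
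$$\phi(v,w)=\langle a_0,b_0\rangle+\sum_l(t_ls_l+w_l^\top u_l)-x^\top y_j .$$
It vanishes on $V'$ and has norm at most $\sqrt{1+2N^2}\le M$.

Take $v=v_j$, and set
$$\bar s_l=s_l+M^{-4},\qquad\bar t_l=t_l+M^{-4},\qquad\lambda_l=\bar s_l/\bar t_l.$$
Since $0\le s_l,t_l\le M$, this $\lambda$ is in the allowed range. The choice $w=w_j$ shows that $G_\lambda^\sigma(v)\le\sum_l\lambda_lt_l^2\le\sum_l\bar s_l\bar t_l$. So the minimizer $w$ in the definition of $G_\lambda^{\sigma'}(v)$ satisfies
$$M^{10}\operatorname{dist}\big((v,w),V'\big)^2+\sum_l\lambda_l\|w_l\|^2\le\sum_l\bar s_l\bar t_l+M^{-2}\le M^4.\tag{5}$$
The distance is therefore at most $M^{-3}$, and $\phi(v,w)\le M^{-2}$.

On the other hand, $|w_l^\top u_l|\le\bar s_l\|w_l\|\le\frac12(\lambda_l\|w_l\|^2+\bar s_l\bar t_l)$. Summing and using (5),
$$\sum_l(t_ls_l+w_l^\top u_l)\ge-\sum_l(\bar s_l\bar t_l-s_lt_l)-\tfrac12M^{-2}\ge-4M^{-2}.$$
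Also $\langle a_{j0},b_0\rangle\ge0$, since both vectors lie in $\mathcal K_0$. Hence $\phi(v,w)\ge\delta-4M^{-2}$. This forces $\delta\le5M^{-2}$, contradicting $\delta\ge10/M$.

**S4: There are few separated functions.** Let $H$ be $M^{10}$ times the orthogonal projector onto $V^\perp$, written in blocks for $(v,w)$. Let $\Lambda(\lambda)$ multiply each $w_l$ by $\lambda_l$. Then
$$G^\sigma_\lambda=H_{11}-H_{12}\big(H_{22}+\Lambda(\lambda)\big)^{-1}H_{21}.$$
Partition the range of $\lambda$ into at most $m^k$ boxes, each contained in some $\prod_l[\mu_l/2,\mu_l]$. On one box put
$$A=H_{22}+\Lambda(\mu),\qquad F=A^{-1/2}H_{21},\qquad Z=A^{-1/2}\Lambda(\mu-\lambda)A^{-1/2}.$$
Then $0\preceq Z\preceq\frac12I$. Also $F^\top F\preceq H_{11}\preceq M^{10}I$, because the Schur complement at $\mu$ is positive semidefinite. Therefore
$$G^\sigma_\lambda=H_{11}-\sum_{i\ge0}F^\top Z^iF,$$
and discarding the terms with $i\ge m$ costs at most $2^{1-m}M^{10}\le2M^{-6}$.

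The truncations are piecewise polynomial matrix functions of degree less than $m$. They all lie in one vector space, independent of $\sigma$, of dimension at most $D^2m^{2k}$. They have norm at most $2M^{10}$, and by S3 they are at least $M^{-4}-4M^{-6}\ge M^{-5}$ apart. Comparing volumes, their number is at most
$$(1+4M^{15})^{D^2m^{2k}}\le2^{D^2m^{2k+1}}.$$
Multiplying by the number of initial choices proves the lemma. ∎

**Proof of Theorem 6.1.** Let $s=K\sqrt\epsilon$, where $K=K(d,\kappa)$ is a large constant. For small $\epsilon$, choose $N=\Theta(\epsilon^{-(d-1)/2})$ unit vectors $u_j$ at mutual distance at least $2s$. Fix a smooth function $\psi:[0,\infty)\to[0,1]$ that equals one near zero and vanishes on $[1,\infty)$. For $\sigma\subseteq[N]$, define on the unit sphere
$$h_\sigma(u)=1+3\epsilon\sum_{j\in\sigma}\psi(\|u-u_j\|/s).$$
The $C^2$ norm of $h_\sigma-1$ is $O(K^{-2})$. Thus $h_\sigma$ is the support function of a body $C_\sigma$ with principal radii in $[1/\kappa,\kappa]$, and $C_\sigma$ is $\kappa$-round.

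Let $C'$ be a compact convex set within distance $\epsilon$ of $C_\sigma$. For $j\in\sigma$, the ball of radius $\epsilon$ around $z_j=(1+2\epsilon)u_j$ lies in the inner ball of $C_\sigma$ at $(1+3\epsilon)u_j$. Comparing support functions gives $z_j\in C'$. For $i\notin\sigma$ we have $h_\sigma(u_i)=1$, so $1+\epsilon-u_i^\top x\ge0$ on $C'$.

Apply Lemma 6.2 with $x_j=(z_j,1)/3$, $y_i=(-u_i,1+\epsilon)/3$ and $\delta=\epsilon/9$. If every $C_\sigma$ has an $\epsilon$-approximation with a model of type $(r,k)$, then every $\sigma$ is admissible by Lemma 2.1. Hence
$$N\le2(3r^2+d+1)^2\,m^{2k+1},\qquad m=O(\ln(r/\epsilon)).$$
Taking $k=0$ gives the second statement. For the first, we may assume $2k\le r\le\ln(1/\epsilon)$. Taking logarithms then gives
$$\tfrac{d-1}2\ln(1/\epsilon)-O(1)\le(r+5)\big(\ln\ln(1/\epsilon)+O(1)\big).\qquad∎$$

## 7 Second-order cones vs matrix cones for 0/1 polytopes

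**Theorem 7.1.** *Let $n\ge3$. For every set $\Sigma$ of even-weight vertices, $P_\Sigma$ has a model over one ray and $2n$ second-order cones, and $\operatorname{rk}(P_\Sigma)\ge n+1$. For all but a vanishing fraction of these sets $\Sigma$, it has no model of type $(2^{n/5},\,n/(20\log_2n))$.*

In particular, semidefinite blocks cannot replace the second-order cones without an exponential increase in rank.

*Proof.* For a vertex $a$, let $f_a$ be the affine function equal to $\|x-a\|_1-1$ on the cube. By Jeroslow's theorem [14], the convex hull of the odd vertices consists of the points of the cube with $f_a\ge0$ for all even $a$. A point of the cube with $f_a<0$ lies in the simplex spanned by $a$ and its neighbors. It follows that
$$P_\Sigma=\{x\in[0,1]^n:f_a(x)\ge0\ \ \forall a\in\Sigma\}.$$

For a vertex $x\ne a$, the slack $f_a(x)$ counts all differing coordinates except the first. This way of reading the slack goes back to Hrubeš [13]. It gives
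$$f_a(x)=\sum_{i=1}^n\sum_{b\in\{0,1\}}\mathbf 1[x_i=b]\,\mathbf 1[a_i\ne b]\,\big(1-\mathbf 1[x_{<i}=a_{<i}]\big).$$
The matrix $\mathbf 1[x_{<i}=a_{<i}]$ is block diagonal with all-ones blocks, so its $\gamma_2$ norm is at most one. Each of the $2n$ terms is therefore Lorentz by Lemma 2.2. The slacks of the cube inequalities are the columns $\mathbf 1[x_i=b]$. We append each to the rectangle of the term $(i,b)$, with zero correction. Lemma 2.1 now gives the model.

The polytope $P_\Sigma$ has dimension $n$, so it has a chain of $n+1$ nonempty faces. In any model, their preimages generate a strict chain of nonzero faces of the cone. The rank is thus at least $n+1$.

Finally, apply Lemma 6.2 to the $N=2^{n-1}$ even vertices $a$. Use the vectors $(a,1)$ and the coefficient vectors of $f_a$, both divided by $n+1$, so that $\delta=(n+1)^{-2}$. A model of $P_\Sigma$ makes the set of even vertices outside $\Sigma$ admissible. For the stated $r$ and $k$ we have $m=O(n)$ and $2D^2m^{2k+1}\le2^{0.9n+o(n)}=o(N)$. ∎

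## 8 Concluding Remarks

The parameter that controls regret in [7] measures convex sets very differently from the usual size of a conic formulation. Rank logarithmic in the accuracy is enough for every round body, and no symmetric cone does much better. The saving comes entirely from the second-order cones, the only irreducible symmetric cones whose dimension is not bounded in terms of their rank.

We leave three questions open. The first is to close the factor $\ln\ln(1/\epsilon)$ between Theorems 4.1 and 6.1. The second is whether every $n$-gon, with arbitrary real coordinates, has rank polylogarithmic in $n$. The third is to determine the growth of $\operatorname{rk}_\epsilon$ for arbitrary convex bodies in dimension three and higher.

## References

1. G. Aubrun, F. La Piana and A. Müller-Hermes. Factorization through Lorentz cones. arXiv:2606.27825, 2026.
2. G. Averkov, V. Kaibel and S. Weltge. Maximum semidefinite and linear extension complexity of families of polytopes. *Math. Program.* 167, 2018.
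3. A. Barakat, W. Lin, J. Lazarsfeld and A. Varvitsiotis. Optimistic online learning in symmetric cone games. arXiv:2504.03592, 2025.
4. A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.
5. J. Briët, D. Dadush and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.* 153, 2015.
6. A. Brown, K. Pashkovich and L. Tunçel. Normalizations of factorizations over convex cones and their effects on extension complexity. arXiv:2501.03025, 2025.
7. I. Canyakmaz, W. Lin, G. Piliouras and A. Varvitsiotis. Multiplicative updates for online convex optimization over symmetric cones. arXiv:2307.03136, 2023.
8. R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
9. J. Faraut and A. Korányi. *Analysis on Symmetric Cones.* Clarendon Press, 1994.
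10. H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.* 175, 2019.
11. J. Gouveia, P. A. Parrilo and R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.
12. O. Güler and L. Tunçel. Characterization of the barrier parameter of homogeneous convex cones. *Math. Program.* 81, 1998.
13. P. Hrubeš. On the nonnegative rank of distance matrices. *Inform. Process. Lett.* 112, 2012.
14. R. G. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Math.* 11, 1975.
15. M. Kwan, L. Sauermann and Y. Zhao. Extension complexity of low-dimensional polytopes. *Trans. Amer. Math. Soc.* 375, 2022.
16. N. Linial, S. Mendelson, G. Schechtman and A. Shraibman. Complexity measures of sign matrices. *Combinatorica* 27, 2007.
17. T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Math. Program.* 142, 2013.
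18. J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.* 30, 2020.
19. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory.* Second edition, Cambridge University Press, 2014.
20. Y. Shitov. Sublinear extensions of polygons. arXiv:1412.0728.
21. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43, 1991.

## A Additional Technical Results

**Proof of Lemma 2.1.** Both parts are trivial if $X$ is empty, so assume it is not.

(1) Let $C=\pi(\mathcal K\cap\mathcal L)$, and choose $a(x)\in\mathcal K\cap\mathcal L$ with $\pi(a(x))=x$. Let $\mathcal F$ be the smallest face of $\mathcal K$ containing $\mathcal K\cap\mathcal L$. It is self-dual in its span, and $\mathcal L$ meets its relative interior. By strong conic duality there are $b_y\in\mathcal F$ and $c_y\ge0$ with $f_y(\pi(a))=\langle a,b_y\rangle+c_y$ on $\mathcal L\cap\operatorname{span}\mathcal F$. Since $\operatorname{tr}a=1$ there, we can take $b(y)=b_y+c_ye$.

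(2) Rescale the factorization so that $\operatorname{tr}a(x)\le1$ for all $x$. Append the coordinate $1-\operatorname{tr}a(x)$ to $a(x)$ and a zero to $b(y)$. Let $\mathcal L$ be the affine hull of the new vectors $a(x)$.

If $\sum_xc_xa(x)=0$, then $\sum_xc_x=0$, and the linear part of every $f_y$ vanishes at $\sum_xc_xx$. As $P$ is nonempty and bounded, $\sum_xc_xx=0$. So there is a linear map $\pi$ with $\pi(a(x))=x$. On $\mathcal L$ we have $f_y(\pi(a))=\langle a,b(y)\rangle$, which is nonnegative when $a$ lies in the cone. Hence $C=\pi((\mathcal K\oplus\mathbb R_+)\cap\mathcal L)$ lies between $\operatorname{conv}X$ and $P$. ∎
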